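# Beyond Next-Token Prediction in Latent-Task Models: Ambiguity, Prior Imbalance, and the Minimax Rate of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-task theories explain In-Context Learning (ICL) through posterior concentration. Jiao et al. (2026) bound the task-identification error of a next-token predictor with $m$ demonstrations by a multiple of $(c\varepsilon)^m$. Here $c$ bounds the imbalance of the task prior, and $\varepsilon$ bounds the posterior odds against the intended task given one demonstration. We ask three questions: (1) *Can another predictor beat this exponential rate?* (2) *Is the threshold $c\varepsilon<1$ necessary?* (3) *What error remains after unlimited pretraining?*

We answer them when pretraining documents consist of $m+1$ conditionally independent examples and the query's odds are bounded by a constant $\varepsilon_0\ge\varepsilon$. For fixed $c>1$ and $0<\varepsilon<1$, the minimax error of predictors that know the document distribution is
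$$\Big(\frac{c\varepsilon-j}{m}\Big)^{m/(2j+1)},\qquad j=\lceil c\varepsilon\rceil-1,$$
for large $m$, up to a factor polynomial in $m$. The optimal decay is therefore factorial, and the known threshold is the first in a sequence of phase transitions at integer values of $c\varepsilon$. For $c\varepsilon<1$, an explicit combination of language-model probabilities attains the rate. For non-integer $c\varepsilon$, and a demonstration and query whose probabilities under the intended task are bounded below, we also determine the exponent of the finite-sample error.

## 1 Introduction

A pretrained language model can often perform a task after seeing a few examples in its prompt (Brown et al., 2020). The Bayesian explanation is that each pretraining document is written under a latent task. A model that has learned the document distribution averages over tasks, and the examples move the posterior toward the intended one.

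Jiao et al. (2026) make this explanation quantitative without restricting the number or the form of the tasks. Their ICL guarantee rests on two numbers: the ambiguity of the demonstrations, and the largest ratio between two prior probabilities. When the product is below one, the error decays exponentially.

That guarantee concerns one predictor, the conditional distribution of the answer given the prompt. Pretraining reveals more than this conditional, but it reveals less than the latent model. Different families of tasks can produce exactly the same documents while disagreeing about the intended answer. The largest such disagreement limits every architecture, training objective and prompting scheme, and we determine it up to a polynomial factor.

### 1.1 Related Works

**Upper Bounds for Bayesian ICL.** Xie et al. (2022) proved asymptotic task identification, and Wies et al. (2023) gave finite-sample guarantees. Jiang (2023) obtained exponential bounds in terms of ambiguity. Jiao et al. (2026, Theorem 17) identified the role of prior imbalance; theirs is the closest result to ours, and we use their assumptions and error criterion. Tong et al. (2026) extend exponential identification to some instructions outside the pretraining support. All of these works analyze the Bayes predictor or approximations of it.

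**Lower Bounds for ICL.** Kim et al. (2024) and Seo and Kim (2026) study minimax rates for in-context regression. Mguni et al. (2026) derive error floors from the limited information in a prompt. Our obstruction is different: the prompt singles out the intended task, but the documents do not determine what that task does.

**Mixtures with Grouped Samples.** Groups of size $2k-1$ are necessary and sufficient to identify all $k$-component mixtures (Rabani et al., 2014; Vandermeulen and Scott, 2019). Wei and Nguyen (2022) give estimation rates for a fixed number of components. An unambiguous demonstration is an approximate anchor word (Arora et al., 2012) for a single component. In our problem the number of components is unrestricted and the mixture is not identifiable.

We borrow two ideas from the mixture literature. One is to place moment-matched mixtures on a line of distributions, as in the first two papers above. The other is that $j+1$ colliding atoms produce the exponent $2j+1$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Lemma 12 adapts the moment comparison of Wu and Yang.

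**Krylov Methods.** Our explicit predictor is an instance of the method of Lanczos (1950). Superlinear convergence of Krylov methods under spectral decay is well known (Winther, 1980; Yuan et al., 2018). Lemma 11 is a version of this phenomenon with the constant that we need.

**Summary of Research Gap.** To our knowledge, the best upper bound under the ambiguity and imbalance assumptions is exponential and requires $c\varepsilon<1$. We know of no earlier lower bound under these assumptions that covers all predictors.

### 1.2 Contributions

In the model of Section 3, we prove the following.

- The rate $(c\varepsilon)^m$ is sharp for next-token prediction (Proposition 5). For $c\varepsilon<1$, an explicit predictor with access to exact document probabilities has factorially small error (Theorem 6).
- For all $c>1$ and $0<\varepsilon<1$, we give upper and lower bounds on the minimax error that match up to a polynomial factor (Theorem 7). This is our main result. For $c\ge2$, the restriction $\varepsilon<1$ cannot be removed (Proposition 8).
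- For non-integer $c\varepsilon$ and under a likelihood floor, we obtain nearly matching bounds for a finite corpus, with no further dependence on the vocabulary or the number of tasks (Theorem 9).

### 1.3 Organization

Sections 2 and 3 fix notation and the model. Section 4 treats next-token prediction and its Lanczos improvement. Section 5 gives the minimax rate, and Section 6 treats finite corpora. The longer proofs are in the appendices.

## 2 Preliminaries

We write $\circ$ for concatenation, omitting delimiters, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $(c,\varepsilon,\varepsilon_0)$ introduced below, and in the finite-sample bounds also on $b$. The same convention applies to $O(\cdot)$, to $\asymp$, and to the phrase "for large $m$".

## 3 Setup

Let $\mathcal X$ and $\mathcal Y$ be arbitrary finite sets of questions and answers. A *segment* is a pair $s=x\circ y$.

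**Definition 1 (Language).** A language consists of a finite task set $\Theta$, a positive prior $\pi$, and a segment distribution $Q_\theta$ for each task. Its documents have $m+1$ segments and distribution
$$q(s_0\circ\cdots\circ s_m)=\sum_{\theta\in\Theta}\pi(\theta)\prod_{i=0}^m Q_\theta(s_i).$$
We put $Q_\theta(x)=\sum_yQ_\theta(x\circ y)$, and we also write $q$ for probabilities of prefixes.

This is the ICL model of Jiao et al. with uninformative delimiters that reset the history exactly ($\phi=0$ in their Assumption 15). A document is just long enough to hold $m$ demonstrations, a query and its answer.

**Definition 2 (Ambiguity).** For a segment or question $z$ of positive probability, let $q(\theta\mid z)\propto\pi(\theta)Q_\theta(z)$. Its ambiguity is $\mathcal A(z)=1-\max_\theta q(\theta\mid z)$, and its *odds* are $\mathcal A(z)/(1-\mathcal A(z))$.

An *instance* consists of a language, a prompt $\mathcal P=s_1\circ\cdots\circ s_m\circ x$, and an answer $y$. Fix $c>1$ and $0<\varepsilon\le\varepsilon_0$. An instance is *admissible* if it satisfies the following conditions, which correspond to Assumptions 13 and 16 of Jiao et al. together with their ambiguity parameters.

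**Assumption 3 (Admissibility).**

1. We have $\pi(\theta)\le c\,\pi(\theta')$ for all $\theta,\theta'\in\Theta$.
2. One task $\theta^\star$ is the unique maximizer of $q(\cdot\mid x)$ and of every $q(\cdot\mid s_i)$.
3. Each $s_i$ has odds at most $\varepsilon$, and $x$ has odds at most $\varepsilon_0$.

We call $\theta^\star$ the *intended task* and the other tasks *competitors*. As in Jiao et al., the target is
$$f=q(y\mid x,\theta^\star)=Q_{\theta^\star}(x\circ y)/Q_{\theta^\star}(x).$$

**Definition 4 (Minimax Error).** Let
$$\mathcal R_m=\inf_{\hat f}\ \sup\ \big|\hat f(q,\mathcal P,y)-f\big|.$$
The infimum is over all functions of the document distribution, the prompt and the answer. The supremum is over admissible instances.

Throughout, we write
$$\eta=c\varepsilon,\qquad j=\lceil\eta\rceil-1,\qquad \gamma=\eta-j\in(0,1],\qquad \rho_m=(\gamma/m)^m .$$
Conditions 1 and 3 imply that every demonstration $s$ satisfies
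$$\sum_{\theta\ne\theta^\star}Q_\theta(s)\le\eta\,Q_{\theta^\star}(s).\tag{1}$$

## 4 In-Context Learning via Auto-Regression

A perfectly pretrained next-token predictor outputs $q(y\mid\mathcal P)$. The upper bound below is due to Jiao et al.; we record that it is sharp.

**Proposition 5.** *Every admissible instance satisfies $|q(y\mid\mathcal P)-f|\le\varepsilon_0\eta^m$. If $\varepsilon<1$, some admissible instance has error $\varepsilon\eta^m/(1+\varepsilon\eta^m)$.*

*Proof.* The error is at most the posterior odds against $\theta^\star$. The query contributes at most $\varepsilon_0$, and by (1) each demonstration multiplies the odds by at most $\eta$.

For the example, take two tasks with priors in the ratio $c:1$, and put $p=1/(2+2\eta)$. The first gives mass $p$ to each of $s$ and $x\circ y$. The second gives mass $\eta p$ to each of $s$ and $x\circ\bar y$. Both put their remaining mass on a fourth segment, and neither this segment nor $s$ has question $x$. Then $s$ and $x$ have odds $\varepsilon$. When every demonstration is $s$, the posterior odds are $\varepsilon\eta^m$. ∎

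This argument uses (1) only to bound each competitor separately. Using the whole sum gives a much better predictor.

Let $s=s_1$ and $d=\lfloor(m-1)/2\rfloor$, and write $s^i$ for $i$ copies of $s$. Define
$$H_i=q(s^i\circ x),\qquad H_i(y)=q(s^i\circ x\circ y),\qquad 0\le i\le m .$$
Among vectors $z=(z_0,\dots,z_d)$ with a positive denominator, choose one that maximizes
$$\frac{\sum_{i,l}z_iz_lH_{i+l+1}}{\sum_{i,l}z_iz_lH_{i+l}},\qquad\text{and output}\qquad \hat f(y)=\frac{\sum_{i,l}z_iz_lH_{i+l}(y)}{\sum_{i,l}z_iz_lH_{i+l}} .\tag{2}$$
This is a generalized eigenvalue problem of size $d+1$, and it does not use $c$, $\varepsilon$ or $\varepsilon_0$.

**Theorem 6.** *If $\eta<1$ and $m\ge3$, then on every admissible instance $\hat f$ is a probability distribution and*
$$\mathrm{TV}\big(\hat f,\ q(\cdot\mid x,\theta^\star)\big)\le\frac{\varepsilon_0}{(1-\eta)^3}\Big(\frac{\eta}{2d}\Big)^{2d}.$$

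*Proof.* Put $w_\theta=Q_\theta(s)/Q_{\theta^\star}(s)$. A vector $z$ corresponds to a polynomial $Z$ of degree at most $d$, with $Z(w_\theta)=\sum_iz_iQ_\theta(s)^i$. Let $\pi_Z(\theta)\propto q(\theta\mid x)Z(w_\theta)^2$.

The quotient in (2) equals $Q_{\theta^\star}(s)\,\mathbb E_{\pi_Z}w$. Its maximum exists because it is a Rayleigh quotient on a subspace of $L^2(q(\cdot\mid x))$. The output is the mixture $\sum_\theta\pi_Z(\theta)q(\cdot\mid x,\theta)$. Every competitor has $w_\theta\le\eta$, so the error is at most
$$\pi_Z(\theta\ne\theta^\star)\le\frac{1-\mathbb E_{\pi_Z}w}{1-\eta}.$$

Apply Lemma 11 to the measure $\nu$ that puts mass $q(\theta\mid x)/q(\theta^\star\mid x)$ at $w_\theta$ for each competitor. Its total mass is at most $\varepsilon_0$, and by (1) its support points sum to at most $\eta$. The resulting polynomial $P$ has nonnegative zeros with sum at most $\eta$, so $P(1)\ge1-\eta$. By optimality of $Z$,
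$$1-\mathbb E_{\pi_Z}w\le1-\mathbb E_{\pi_P}w\le\frac{\int P^2\,d\nu}{P(1)^2}\le\frac{\varepsilon_0}{(1-\eta)^2}\Big(\frac\eta{2d}\Big)^{2d}.\qquad∎$$

**Comparison with standard ICL.** Conditioning on a repeated demonstration runs the power method on the likelihoods $Q_\theta(s)$, whereas (2) runs the Lanczos method. For $\eta=1/2$ and $m=9$, the guarantee improves from $2^{-9}\varepsilon_0$ to $2^{-29}\varepsilon_0$.

## 5 The Minimax Rate

Our main theorem shows that this improvement is optimal up to a polynomial factor. It also covers $\eta\ge1$, where the worst-case error of next-token prediction does not tend to zero.

**Theorem 7.** *Fix $c>1$, $0<\varepsilon<1$ and $\varepsilon_0\ge\varepsilon$, and let $j=\lceil c\varepsilon\rceil-1$. For large $m$,*
$$m^{-C}\Big(\frac{c\varepsilon-j}{m}\Big)^{\frac m{2j+1}}\ \le\ \mathcal R_m\ \le\ m^{C}\Big(\frac{c\varepsilon-j}{m}\Big)^{\frac m{2j+1}}.$$
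*The upper bound is attained by a predictor that uses only the first demonstration. The lower bound holds with two questions, two answers and $m/2+O(1)$ distinct tasks, with every document having positive probability.*

The proof is in Appendices C and D. The first few regimes are as follows.

| $c\varepsilon$ | Worst case of next-token prediction | Minimax error, up to $m^{O(1)}$ |
|---|---|---|
| $(0,1)$ | $\asymp(c\varepsilon)^m$ | $(c\varepsilon/m)^m$ |
| $1$ | $\asymp1$ | $m^{-m}$ |
| $(1,2]$ | tends to $1$ | $((c\varepsilon-1)/m)^{m/3}$ |
| $(2,3]$ | tends to $1$ | $((c\varepsilon-2)/m)^{m/5}$ |

**Why integers appear.** A competitor that produces the demonstration as readily as $\theta^\star$ adds at least $1/c$ to its odds. One can afford $j$ such competitors and still have odds $\gamma/c$ to spare. Together with $\theta^\star$ they form a cluster of $j+1$ tasks, which can be rearranged at scale $\delta$ while its moments change only at order $\delta^{2j+1}$. The spare odds pay for about $m/2$ weak competitors, which can cancel a change of size about $(\gamma/m)^m$. Equating the two quantities gives the rate.

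**The role of demonstrations.** Since the upper bound uses one demonstration, the optimal rate is governed by the length of the pretraining documents. The lower bound does not rely on unusual prompts. In its construction, a prompt sampled from the intended task is admissible with probability $1-O(m^{-2})$.

For $c\ge2$, consistency ends exactly at $\varepsilon=1$, which corresponds to ambiguity $1/2$.

**Proposition 8.** *If $c\ge2$ and $\varepsilon_0\ge\varepsilon\ge1$, then $\mathcal R_m=1/2$ for every $m$.*

*Proof.* Let $s$ have a question other than $x$. Let $A$ be uniform on $\{s,x\circ y\}$ and $B$ uniform on $\{s,x\circ\bar y\}$. Definition 1 allows repeated distributions, so consider the task lists $(A,B,B)$ and $(B,A,A)$, each with prior $(1/2,1/4,1/4)$. Both are admissible for $s^m\circ x$, and they generate the same documents. Their targets are $1$ and $0$, so $\mathcal R_m\ge1/2$. The constant prediction $1/2$ gives equality. ∎

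## 6 Pretraining on a Finite Corpus

Now the predictor receives $N$ independent documents in place of $q$. Fix $b\in(0,1/4]$. Let $\mathcal R_m(N_\star)$ be the minimax value of $\mathbb E|\hat f-f|$ over admissible instances and sample sizes satisfying
$$Q_{\theta^\star}(s_1)\ge b,\qquad Q_{\theta^\star}(x)\ge b,\qquad N\pi(\theta^\star)\ge N_\star .$$
Thus $N_\star$ is a lower bound on the expected number of documents written under the intended task.

**Theorem 9.** *Under the conditions of Theorem 7, suppose that $c\varepsilon$ is not an integer. Put $\tau=N_\star^{-1/2}$ and $L=\min\{m,\ \log(1/\tau)/\log\log(1/\tau)\}$. For large $m$ and sufficiently small $\tau$,*
$$m^{-C}(\rho_m+\tau)^{\frac1{2j+1}}\ \le\ \mathcal R_m(N_\star)\ \le\ e^{CL}(\rho_m+\tau)^{\frac1{2j+1}}.$$

The proof is in Appendix E. If $\log N_\star/\log\log N_\star\le m\le N_\star^{o(1)}$, the theorem gives
$$\mathcal R_m(N_\star)=N_\star^{-1/(4j+2)+o(1)}.$$
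As $c\varepsilon$ passes successive integers, the statistical exponent takes the values $1/2,1/6,1/10,\dots$.

**Comparison with the pretraining bound.** For vocabulary $\mathcal V$ and documents of $n$ tokens, the bound of Jiao et al. contains the factor $|\mathcal V|^{n+2}(Nn)^{-1/4}$. Their bound controls every conditional probability, whereas Theorem 9 concerns only the target. Under our likelihood floor, and when $c\varepsilon<1$, that target can be learned at a nearly parametric rate until the error of Theorem 7 takes over.

### 6.1 More Discussions

The same proofs cover zero-shot prompts and delimiters that reset the history only approximately.

**Corollary 10.**

1. *If $\varepsilon_0=\varepsilon<1$, Theorem 7 also holds for prompts with no demonstrations, with documents still having $m+1$ segments.*
2. *Suppose that, given $\theta$, the first segment has law $Q_\theta$ and each later segment has conditional law within total variation $\psi$ of $Q_\theta$. Then the upper bound of Theorem 9 holds with $\tau=N_\star^{-1/2}+\psi$.*

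For segments of at most $\ell$ tokens, the nearly Markov assumption of Jiao et al. gives $\psi\le1-e^{-\ell\phi}\le\ell\phi$.

**Limitation.** We do not determine the polynomial factor in Theorem 7, and our lower bound excludes $c=1$. The predictors in Theorems 7 and 9 know the class parameters and are not claimed to be efficient. The constants in Theorem 9 depend on $b$, which can be very small for long segments. These results describe the information available from pretraining, and do not assert that trained Transformers use it optimally.

## Appendix A. Appendices Structure

Appendix B proves three lemmas about polynomials and moments. Appendices C and D prove the lower and upper bounds of Theorem 7. Appendix E proves Theorem 9 and Corollary 10.

## Appendix B. Technical Lemmas

**Lemma 11 (Trace bound).** *Let $\nu$ be a finite nonnegative measure supported on finitely many points of $[0,a]$ whose sum is at most $S$. For each $d\ge1$ there is a monic polynomial $P$ of degree $d$, whose zeros lie in $[0,a]$ and sum to at most $S$, such that*
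$$\int P^2\,d\nu\le\nu([0,a])\Big(\frac S{2d}\Big)^{2d}.$$

*Proof.* If there are at most $d$ support points, let $P$ vanish at each of them and put its remaining zeros at $0$.

Otherwise, let $J$ represent multiplication by $t$ on $L^2(\nu)$ in the basis of orthonormal polynomials. It is symmetric and tridiagonal, with $J_{i,i+1}>0$, and its eigenvalues are the support points. Hence $0\preceq J\preceq aI$ and $\operatorname{tr}J\le S$.

Let $P$ be the monic orthogonal polynomial of degree $d$. By the three-term recurrence, $P$ is the characteristic polynomial of the leading $d\times d$ block of $J$, which gives the claims about its zeros. The recurrence also gives
$$\int P^2\,d\nu=\nu([0,a])\prod_{i=1}^dJ_{i,i+1}^2.$$
Test $J\succeq0$ on the vector whose first $d+1$ entries are $1,-1,1,\dots$ and whose other entries are zero. This yields $2\sum_{i\le d}J_{i,i+1}\le\sum_{i\le d+1}J_{ii}\le S$. The AM–GM inequality finishes the proof. ∎

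**Lemma 12 (Locating a dominant atom).** *Let $V\ge1$ and $\kappa>0$. Let $\nu,\nu'$ be finite nonnegative measures on $[0,V]$, each supported on at most $k+1$ points. Suppose that*
$$\nu\{v\}\ge\nu'([0,V]\setminus\{v'\})+\kappa,\qquad \nu'\{v'\}\ge\nu([0,V]\setminus\{v\})+\kappa .$$
*Then*
$$|v-v'|^{2k+1}\le C_{k,V,\kappa}\max_{0\le l\le2k+1}\Big|\int t^l\,d(\nu-\nu')\Big|.$$

*Proof.* By symmetry assume $v<v'$. Let $[a,a']$ be the convex hull of the two supports, and put $\Delta(t)=\nu[0,t]-\nu'[0,t]$. Then $\Delta\ge\kappa$ on $[v,v')$.

On $[a,a')$, the function $\Delta$ has at most $2k+1$ constant pieces. Placing a zero at each sign change gives a polynomial $U=\pm\prod_i(t-r_i)$, with at most $2k$ zeros, all in $[0,V]$, such that $U\Delta\ge0$ there. Put $G(t)=\int_t^{a'}U$. By Fubini's theorem,
$$\int G\,d(\nu-\nu')=\int_a^{a'}U\Delta\,dt\ \ge\ \kappa\int_v^{v'}|U|\,dt .$$
At least half of $[v,v']$ lies at distance at least $(v'-v)/(8k+4)$ from every zero. The last integral is therefore at least
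$$\frac{v'-v}2\Big(\frac{v'-v}{(8k+4)V}\Big)^{2k}.$$
Finally, $G$ has degree at most $2k+1$, and its coefficients are bounded in terms of $k$ and $V$. ∎

The next lemma matches moments while keeping the weights close to prescribed values. This control is what lets us respect the bound on prior imbalance.

**Lemma 13 (Splitting).** *Let $t_0,\dots,t_{k-1}$ be distinct reals, let $a_r>0$ and $\sigma>0$, and put*
$$\Omega(t)=\prod_r(t-t_r),\qquad t_r'=t_r+\frac{\sigma}{a_r\,\Omega'(t_r)^2}.$$
*Suppose that $t_r'-t_r\le\xi|t_r-t_l|$ for all $l\ne r$, where $0<\xi\le1/2$. Then there are weights $\alpha_r,\alpha_r'\in[a_re^{-4k\xi},a_re^{4k\xi}]$ such that*
$$\sum_r\alpha_rG(t_r)=\sum_r\alpha_r'G(t_r')$$
*for every polynomial $G$ of degree at most $2k-2$.*

*Proof.* For $l\ne r$, the difference between a point of $\{t_r,t_r'\}$ and a point of $\{t_l,t_l'\}$ equals $(t_r-t_l)(1+\vartheta)$ with $|\vartheta|\le\xi$. In particular, $W(t)=\prod_r(t-t_r)(t-t_r')$ has $2k$ distinct zeros.

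For $\deg G\le2k-2$, the coefficient of $t^{2k-1}$ in Lagrange's interpolation formula gives
$$\sum_{W(z)=0}G(z)/W'(z)=0.$$
Take $\alpha_r=-\sigma/W'(t_r)$ and $\alpha_r'=\sigma/W'(t_r')$. Each equals $a_r$ divided by $2k-2$ factors of the form $1+\vartheta$, and $|\log(1+\vartheta)|\le2\xi$. ∎

## Appendix C. Proof for the Lower Bound

We construct two admissible instances with the same documents and prompt but different targets. Throughout, $m$ is large.

**A line of tasks.** Take $\mathcal X=\mathcal Y=\{0,1\}$ and $\beta=m^{-3}$. For $0<t<1+\beta$, define
$$Q_t(0\circ0)=\frac t{2+4\beta},\qquad Q_t(0\circ1)=\frac{t+2\beta}{2+4\beta},\qquad Q_t(1\circ0)=Q_t(1\circ1)=\frac{1+\beta-t}{2+4\beta}.\tag{3}$$
Let $x=0$ and $y=0$, and let the demonstrations be any segments with question $0$. Task $t$ has target $f(t)=t/(2t+2\beta)$, whose derivative is at least $\beta/8$. The probability of each document under task $t$ is a polynomial in $t$ of degree $m+1$.

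**Nodes.** Put
$$d=\Big\lceil\frac{m+1}2\Big\rceil,\qquad h=\frac{2\gamma(1-1/m)}d,\qquad\delta=\rho_m^{1/(2j+1)}.$$
We use $k=j+1+d$ nodes. The *cluster nodes* are $t_r=1-r\delta$ for $0\le r\le j$. The *light nodes* are
$$\frac h2\Big(1+\cos\frac{(2l-1)\pi}{2d}\Big),\qquad 1\le l\le d .$$
The light nodes sum to $dh/2=\gamma(1-1/m)$. Their mutual distances are at least $h\sin(\pi/d)\sin(\pi/2d)\ge m^{-4}$. Set $a_0=c(1-m^{-2})$ and all other $a_r=1$.

**Splitting.** The monic polynomial vanishing at the light nodes is $2(h/4)^dT_d(2t/h-1)$, where $T_d$ is the Chebyshev polynomial. Since $|T_d'|\ge d$ at the zeros of $T_d$, its derivative at each light node has modulus at least $(h/4)^d$. Each light node is at distance at least $1/2$ from each cluster node. Using $2d\le m+2$, we obtain
$$\Omega'(t_r)^2\ge4^{-j-1}(h/4)^{2d}\ge m^{-C}\delta^{2j+1}\qquad\text{at light nodes.}$$
At a cluster node, the $d$ light factors are each $1-O(1/m)$. Hence
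$$\Omega'(t_r)^2\asymp\delta^{2j}\qquad\text{at cluster nodes.}$$

Choose $\sigma=m^{-C_1}\delta^{2j+1}$ with $C_1$ a sufficiently large constant. Each light node then moves by at most $m^{-8}$. Each cluster node moves by an amount $\asymp m^{-C_1}\delta$, which is at most $m^{-4}\delta$. All nodes stay in $(0,1+\beta)$.

Lemma 13 applies with $\xi=m^{-4}$ and gives $\alpha_r,\alpha_r'=a_r(1+O(m^{-3}))$. Taking $G=1$ shows that the two sets of weights have the same sum. Normalize them to be priors on the tasks $(Q_{t_r})$ and $(Q_{t_r'})$. Since $2k-2\ge m+1$, the two languages have exactly the same document distribution.

**Admissibility.** Since $c>1$, task $0$ has the largest prior in both languages. The largest prior ratio is at most $c(1-m^{-2})(1+O(m^{-3}))\le c$.

The probabilities of $0\circ0$, $0\circ1$ and the question $0$ are proportional to $t$, $t+2\beta$ and $t+\beta$, respectively. Summed over the competitors, the shifts and the multiples of $\beta$ contribute $O(m^{-2})$. In all three cases and in both languages, the odds against task $0$ are therefore at most
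$$\frac{j+\gamma(1-1/m)+O(m^{-2})}{c}=\varepsilon-\frac{\gamma}{cm}+O(m^{-2})\le\varepsilon .$$
Because $\varepsilon<1$, task $0$ is the unique posterior maximizer. Both instances are admissible.

**Conclusion.** The targets differ by at least $(\beta/8)(t_0'-t_0)\ge m^{-C}\delta$. A predictor receives identical inputs on the two instances, so it errs by at least half this amount on one of them. This proves the lower bound of Theorem 7.

Under either intended task, question $1$ has probability at most $\beta$. This justifies the remark on sampled prompts in Section 5. ∎

## Appendix D. Proof for the Upper Bound

Write $s=s_1$. For $B\in\{x,\ x\circ y\}$ and $i,l\ge0$ with $i+l\le m$, define
$$K^B_{i,l}=\sum_\theta q(\theta\mid s)\,Q_\theta(s)^i\,Q_\theta(B)^l .\tag{4}$$
Given that a document begins with $s$, this is the probability that the next $i$ segments equal $s$ and the following $l$ segments match $B$. It is thus determined by $q$.

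**Proposition 14 (Stability).** *Let $\varepsilon<1$ and let $m$ be large. Consider two admissible instances with the same $s,x,y$, whose quantities (4) differ by at most $\lambda$. Suppose that $Q_{\theta^\star}(s),Q_{\theta^\star}(x)\ge b>0$ in at least one of them. Then their targets satisfy*
$$|f-f'|\le m^C\rho_m^{1/(2j+1)}+C^m(\lambda b^{-m})^{1/(2\lfloor\eta\rfloor+1)}.$$
*Neither $C$ nor the required size of $m$ depends on $b$.*

*Proof.* **Step 1: normalization.** Regard the task sets $\Theta,\Theta'$ as disjoint. Let $p$ be the larger of the two intended-task probabilities of $s$, and label the instances so that the first attains it. Let $u$ be the larger of the two intended-task probabilities of $x$. Both are at least $b$.

Fix $B$ and put $\Lambda=c+\eta$. For each task of either language, define
$$w_\theta=Q_\theta(s)/p,\qquad v_\theta=Q_\theta(B)/u,\qquad\mu_\theta=\Lambda\,q(\theta\mid s),$$
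with the posterior taken in that task's own language. We call $\mu_\theta$ its mass. In each language, Assumption 3 gives
$$\sum_\theta\mu_\theta=c+\eta,\qquad\mu_{\theta^\star}\ge c,\qquad\mu_\theta\ge w_\theta,\qquad0\le v_\theta\le V:=1+c\varepsilon_0 .\tag{5}$$
For the third relation, note that $\mu_\theta/\mu_{\theta^\star}\ge c^{-1}Q_\theta(s)/Q_{\theta^\star}(s)\ge w_\theta/c$. By hypothesis,
$$\Big|\sum_{\Theta}\mu_\theta w_\theta^iv_\theta^l-\sum_{\Theta'}\mu_\theta w_\theta^iv_\theta^l\Big|\le\lambda':=\Lambda\lambda b^{-m}\qquad(i+l\le m).\tag{6}$$

**Step 2: isolating a cluster.** By (5), the $w_\theta$ of both languages sum to at most $2\Lambda$. Fewer than $4\Lambda$ tasks therefore have $w_\theta>1/2$. So for some $\zeta=m^{-3i}$ with $1\le i\le\lceil4\Lambda\rceil$, no task has $|w_\theta-1|\in(\zeta m^{-3},\zeta]$.

Call a task *close* if $|w_\theta-1|\le\zeta m^{-3}$, *light* if $w_\theta\le1/2$, and *medium* otherwise. Let $k$ be the larger of the numbers of close competitors in the two languages. Each close competitor has mass at least $1-m^{-6}$, and the competitors of one language have total mass at most $\eta$. Hence $k\le\lfloor\eta\rfloor$ for large $m$.

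Let $S\le2\Lambda$ be the sum of $w_\theta$ over the light tasks of both languages, and put $d=m-\lceil6\Lambda\rceil$. Apply Lemma 11 to the measure that places mass $\mu_\theta$ at $w_\theta$ for each of these tasks. With the resulting $P$, define
$$F(w)=\frac{P(w)}{P(1)}\prod_{\theta\text{ medium}}\frac{w-w_\theta}{1-w_\theta}.$$
The zeros of $P$ lie in $[0,1/2]$, where $1-z\ge4^{-z}$, so $P(1)\ge4^{-2\Lambda}$. There are fewer than $4\Lambda$ medium factors, and each has $|1-w_\theta|>\zeta\ge m^{-C}$ and $w_\theta\le\Lambda$. Consequently:

- $F$ vanishes at medium tasks.
- At close tasks, $|F-1|\le Cm^{-3}$. Indeed, the $d$ factors of $P/P(1)$ are $1+O(m^{-6})$, and the medium factors are $1+O(m^{-3})$.
- By Cauchy–Schwarz, $\sum_{\text{light}}\mu_\theta|F(w_\theta)|\le m^C(S/2d)^d$.
- The absolute values of the coefficients of $F$ sum to at most $C^m$.

Let $\nu$ place mass $\mu_\theta F(w_\theta)$ at $v_\theta$ for each close task of the first language. Define $\nu'$ in the same way for the second. These are nonnegative measures with at most $k+1$ atoms each.

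Since $2\eta<\Lambda$ and $\Lambda>1$, we have $\deg F+2k+1\le m$. Applying (6) to the monomials of $F(w)v^l$ gives
$$\Big|\int t^l\,d(\nu-\nu')\Big|\le E:=m^C\Big(\frac S{2d}\Big)^d+C^m\lambda'\qquad(0\le l\le2k+1).\tag{7}$$

**Step 3: the mass outside the cluster.** The first term of $E$ is at most $m^{-3}$ for large $m$. We may assume the same of the second, since otherwise the proposition is trivial after enlarging its constant.

Taking $l=0$ in (7) shows that the total masses of the close tasks in the two languages differ by at most $Cm^{-3}$. The first intended task has $w=1$, so the first close mass is at least $c$. The tasks of the second language that are not close therefore have total mass at most $\eta+Cm^{-3}<c$. Hence the second intended task is also close.

The language with $k$ close competitors now has close mass at least $c+k(1-m^{-6})$. Comparing close masses again, we see that each language has mass at most $\eta-k+Cm^{-3}$ outside the cluster. Since $w_\theta\le\mu_\theta$,
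$$S\le2(\eta-k+Cm^{-3}).\tag{8}$$

**Step 4: locating the intended task.** Let $v,v'$ be the values of $v_\theta$ at the two intended tasks. In each of $\nu$ and $\nu'$, the intended task contributes at least $c-Cm^{-3}$ and the competitors contribute at most $\eta+Cm^{-3}$. Lemma 12 applies with $\kappa=(c-\eta)/2>0$. By (7) and (8),
$$|v-v'|\le m^C\Big(\frac{\eta-k+Cm^{-3}}d\Big)^{\frac d{2k+1}}+C\,(C^m\lambda')^{\frac1{2k+1}}.\tag{9}$$
Recall that $d=m-O(1)$. There are three cases for the first term.

- If $k=j$, it is at most $m^C\rho_m^{1/(2j+1)}$.
- If $k<j$, it is at most $C^mm^{-m/(2k+1)}$, which is smaller for large $m$.
- If $k=j+1$, then $k=\eta$, and it is at most $C^mm^{-4m/(2j+3)}$. This is again smaller, because $4/(2j+3)>1/(2j+1)$.

In the second term, $C^m\lambda'\le1$, so we may replace $k$ by $\lfloor\eta\rfloor$.

Finally, apply (9) to both $B=x$ and $B=x\circ y$, indicating $B$ by a subscript. One of $v_x,v_x'$ equals $1$; by symmetry of the following estimate, say $v_x=1$. Then
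$$|f-f'|=|v_{x\circ y}-f'|\le|v_{x\circ y}-v'_{x\circ y}|+f'\,|v_x'-v_x| ,$$
which proves the proposition. ∎

To obtain the upper bound of Theorem 7, select any language with document distribution $q$ that is admissible for $s_1^m\circ x$, and output its target. Such a language exists because the true one qualifies. Proposition 14 with $\lambda=0$ bounds the error. ∎

## Appendix E. Proof for Finite Pretraining

**Upper bound of Theorem 9.** Let $D_\tau$ be the least integer that is large enough for Proposition 14 and satisfies $\rho_{D_\tau}\le\tau$. Put $D=\min\{m,D_\tau\}$. Then $D\le CL$ and $\rho_D\le\rho_m+\tau$.

Let $K$ be the vector of quantities (4) with $i+l\le D$. It has at most $2(D+1)^2$ entries. Let $n_s$ count the documents that begin with $s$. If $n_s=0$, output $0$. Otherwise, let $\hat K$ be the corresponding empirical frequencies among those documents.

The count $n_s$ is binomial with mean at least $bN_\star$, so $\mathbb E[1/(n_s+1)]\le1/(bN_\star)$. Given $n_s\ge1$, each frequency is unbiased and has variance at most $1/n_s$. Therefore
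$$\mathbb P(n_s=0)\le C\tau,\qquad\mathbb E\big[\|\hat K-K\|_\infty;\ n_s\ge1\big]\le CD^2\tau .\tag{10}$$

Among languages admissible for a prompt made of copies of $s$ followed by $x$, choose one whose vector $K'$ minimizes $\|\hat K-K'\|_\infty$ to within $\tau$. Output its target. Then $\|K-K'\|_\infty\le2\|\hat K-K\|_\infty+\tau$.

Apply Proposition 14 with $D$ in place of $m$, noting that $\lfloor\eta\rfloor=j$. By (10) and Jensen's inequality,
$$\mathbb E|\hat f-f|\le D^C\rho_D^{\frac1{2j+1}}+C^D\tau^{\frac1{2j+1}}\le e^{CL}(\rho_m+\tau)^{\frac1{2j+1}}.$$

**Lower bound of Theorem 9.** The two instances of Appendix C satisfy the likelihood floor and are indistinguishable at every sample size. They give the term involving $\rho_m$.

For the other term, put $N=\lceil(j+1)N_\star\rceil$, and define $\omega$ and $\delta$ by
$$\omega=(j+1)(m+1)m^3\delta=\tfrac18N^{-1/(4j+2)}.$$
Use the tasks (3) with only the cluster nodes $t_r=1-r\delta$, $0\le r\le j$, and with the same $a_r$ as before. Apply Lemma 13 with $\sigma=m^{-5}\delta^{2j+1}$ and $\xi=m^{-4}$.

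The admissibility calculation of Appendix C still applies. The intended task has the largest prior, so $N\pi(\theta^\star)\ge N_\star$ in both languages. The two priors share their moments through degree $2j$. The targets differ by at least $m^{-C}\delta\ge m^{-C}\tau^{1/(2j+1)}$.

Let $G_{\mathbf d}(t)$ be the probability of a document $\mathbf d$ under task $t$. By (3),
$$\frac{G_{\mathbf d}(t)}{G_{\mathbf d}(1)}=\prod_{i=0}^m\big(1+\kappa_i(t-1)\big),\qquad|\kappa_i|\le m^3 .$$
At every node, $\sum_i|\kappa_i(t-1)|\le\omega$. The product is thus at least $1/2$, and its terms of degree above $2j$ in $t-1$ total at most $2\omega^{2j+1}$ in absolute value. The lower-degree terms cancel between the languages. Hence
$$|q(\mathbf d)-q'(\mathbf d)|\le4\omega^{2j+1}G_{\mathbf d}(1),\qquad q(\mathbf d)\ge G_{\mathbf d}(1)/2 .$$

It follows that $\chi^2(q'\|q)\le32\omega^{4j+2}\le1/(2N)$. The two corpora have Kullback–Leibler divergence at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$. The two expected errors of any predictor sum to at least $|f-f'|(1-\mathrm{TV})$. One of them is therefore at least $|f-f'|/4$. ∎

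**Proof of Corollary 10.** For the first claim, Appendix D uses $s$ only as an event concerning one segment, with dominant task $\theta^\star$ and odds at most $\varepsilon$. The event that the question is $x$ has these properties. The pair in Appendix C already has query odds at most $\varepsilon$.

For the second claim, the first segment has the same law as before. Coupling the next $D$ segments one at a time shows that each entry of $\hat K$ has bias at most $D\psi$ relative to (4). Thus (10) holds with the new $\tau$, and the rest of the argument is unchanged. ∎
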